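# The Price of Deterministic Uniform Stability for Weakly-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ME-$\mathcal A$ of Xiao, Zhang, Luo and Ozdaglar (2024) obtains uniform stability for weakly-convex, non-smooth losses by running a deterministic iteration on the Moreau envelope of the empirical risk. Its optimization guarantee covers only convex losses. We ask how well any deterministic $\gamma$-uniformly stable algorithm can optimize a weakly-convex loss from $n$ i.i.d. examples. In dimension $d$, for every $\gamma$ below an absolute constant, the optimal excess risk is $\Theta(\min\{1,(d/(\gamma^2n))^{1/3}\})$. Approximate stationarity is attainable if and only if $\gamma\sqrt n\to\infty$, whatever the dimension. For $1\le\gamma\sqrt n\le\log n$, the optimal squared gradient of the envelope is $\Theta(1/(\gamma\sqrt n))$, and ME-$\mathcal A$ attains it with a new stopping rule. For convex losses or randomized algorithms, the corresponding threshold is $1/n$.

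## 1 Introduction

Adversarially trained networks often lose robust test accuracy as training continues (Rice et al., 2020). One response is to design algorithms that are uniformly stable, so that replacing one example changes every test loss by at most $\gamma$. Xiao et al. (2024) observed that adversarial losses are weakly convex when the standard loss is smooth. They proposed ME-$\mathcal A$ and gave a stability bound of $\mathcal O(T^q/n)$ after $T$ outer steps, with $q<1$.

Stability is useful only if the algorithm also fits the data. In the convex case, ME-$\mathcal A$ does both and reaches the optimal risk at $\gamma\asymp n^{-1/2}$. In the weakly-convex case, no optimization guarantee is given. The algorithm also has a feature that separates it from SGD: with an exact inner solver, it uses no randomness. This leads to our question.

*Can an algorithm that is stable without randomness reach a minimizer, or even a stationary point, of a weakly-convex risk?*

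**Table 1.** Expected training errors of $\gamma$-stable algorithms, each capped at a constant. Section 6 explains the first two rows.

| Loss | Algorithm | Optimization error | Squared envelope gradient |
|---|---|---|---|
| Convex | Deterministic | $\mathcal O(1/(\gamma n))$ | $\mathcal O(1/(\gamma n))$ |
| Weakly convex | Randomized | $\tilde{\mathcal O}(d/(\gamma n))$ | $\mathcal O(1/\sqrt{\gamma n})$ |
| Weakly convex (**this paper**) | Deterministic | $\Theta((d/(\gamma^2n))^{1/3})$ | $\Theta(1/(\gamma\sqrt n))$ if $\gamma\sqrt n\le\log n$ |

As the data distribution changes, the output must move from one basin to another. A randomized algorithm can shift probability between the basins. A deterministic stable algorithm must pass through the poor models between them. We determine how often this must happen. There are three results.

1. **Risk minimization.** The optimal optimization error and the optimal population excess risk are both $\Theta(\min\{1,(d/(\gamma^2n))^{1/3}\})$, with no logarithmic gap. Even a small constant $\gamma$ degrades the usual rate $\sqrt{d/n}$ to $(d/n)^{1/3}$.

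2. **Stationary points.** At $\gamma=\mathcal O(n^{-1/2})$, every deterministic algorithm fails to approach stationarity on a one-dimensional quadratic problem. Above this threshold, ME-$\mathcal A$ succeeds in every dimension if it reads its stopping time from the order of the examples.

3. **Beyond adversarial training.** Our hard losses are smooth, so the lower bounds also apply to standard training. For deterministic algorithms, the best possible bound of the form "optimization error plus uniform stability" is $\Theta(\min\{1,(d/n)^{1/5}\})$.

## 2 Related Work

**Uniform Stability.** Bousquet and Elisseeff (2002) introduced the notion, and Hardt et al. (2016) applied it to SGD. The high-probability bounds of Feldman and Vondrák (2019) and Bousquet et al. (2020) give a generalization gap of nearly $n^{-1/2}$ for deterministic algorithms with $\gamma=\mathcal O(n^{-1/2})$. Our lower bounds are constant throughout this range.

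**Stability and Accuracy.** Chen et al. (2018) bound the sum of stability and optimization error from below by the statistical minimax risk. Chakraborty et al. (2026) study estimation under stability constraints. Our bound on that sum is polynomially larger than the statistical risk. We know of no earlier characterization of the trade-off for deterministic non-convex learning.

**Weakly-Convex Cases.** Davis and Drusvyatskiy (2019) measure stationarity by the Moreau envelope and return a random iterate. Lei (2023) studies generalization for this measure. Li and Pan (2026) prove oracle lower bounds. Our lower bounds allow full knowledge of the loss and unlimited computation.

**Randomness and Topology.** Fixed-point arguments limit replicability (Chase et al., 2023; Dixon et al., 2023), and our use of Brouwer's theorem follows that idea. Hopkins et al. (2024) connect replicability with isoperimetry. Hopkins and Moran (2025) study the randomness needed for replicability and privacy. Uniform stability permits the output to move gradually, so a different quantitative analysis is needed.

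**Tools.** Our isoperimetric lemma adapts the induction of Bobkov (1997); see also Talagrand (1993) and Bobkov and Götze (1999). Our algorithms use the extractor of von Neumann (1951). Algorithm 2 borrows from Devroye et al. (2013) the idea that random-walk perturbations make near-ties rare.

## 3 Preliminaries of Stability Analysis

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$, where $n\ge2$ and the sample space $\mathcal Z$ is standard Borel. The letter $P$ stands for either $\mathcal D$ or the empirical distribution of $S$, and $R_P(w)=\mathbb E_{z\sim P}h(w;z)$. **Every theorem holds for both choices of $P$.** Two datasets are neighbors if they differ in at most one position. We write $c,C$ for positive absolute constants.

**Definition 3.1.** A deterministic algorithm $A:\mathcal Z^n\to W$ is *$\gamma$-stable* if $|h(A(S);z)-h(A(S');z)|\le\gamma$ for all neighbors $S,S'$ and all $z$.

**Hypothesis Class.** The class $\mathcal H_d$ consists of the problems $(W,\mathcal Z,h)$ with the following properties:

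- $W$ is a closed convex subset of the unit ball of $\mathbb R^d$, and $0\in W$.
- $h$ is measurable, and each $h(\cdot;z)$ is $1$-Lipschitz.
- Each $h(\cdot;z)+\frac12\|\cdot\|^2$ is convex.

In the upper bounds we subtract $h(0;z)$ from the loss, so that $|h|\le1$.

**Moreau Envelope.** We take the envelope parameter $p=2$ and define
$$M(u;P)=\min_{w\in W}\{R_P(w)+\|w-u\|^2\}.$$
The minimizer $w(u;P)$ is unique, and $\nabla M(u;P)=2(u-w(u;P))$. The two minimax errors are
$$\mathcal E_{risk}=\sup_{\mathcal H_d}\inf_A\sup_{\mathcal D}\mathbb E\big[R_P(A(S))-\min_WR_P\big],\qquad
\mathcal E_{grad}=\sup_{\mathcal H_d}\inf_A\sup_{\mathcal D}\mathbb E\|\nabla M(A(S);P)\|^2,$$
where $A$ ranges over deterministic $\gamma$-stable algorithms. For $u\in W$,
$$\|u-w(u;P)\|^2\le R_P(u)-R_P(w(u;P)),\tag{3.1}$$
so $\mathcal E_{grad}\le4\mathcal E_{risk}$.

The next facts are standard. Part (b) is the inner stability lemma of Xiao et al. (2024), and (c) follows Shalev-Shwartz et al. (2010).

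**Lemma 3.2 (Inner Minimization).** For fixed $u,u'\in W$ and neighbors $S,S'$:

- (a) $\|w(u;P)-w(u';P)\|\le2\|u-u'\|$.
- (b) $\|w(u;S)-w(u;S')\|\le2/n$.
- (c) $\mathbb E\|w(u;S)-w(u;\mathcal D)\|^2\le4/n$.

## 4 Limits of Deterministic Algorithms

### 4.1 Crossing Between Basins

A stable statistic with mass on both sides of an interval must also have mass inside it.

**Lemma 4.1 (Crossing Probability).** Let $\pi\in(0,1]$, and let $\mathcal D$ be finitely supported with an atom of mass at least $1-\pi$. Let $F:\mathcal Z^n\to\mathbb R$ change by at most $\gamma$ between neighbors. If $s_1-s_0\ge4\gamma$ and $\Pr(F<s_1)\le\alpha\le1/2$, then
$$\Pr(s_0<F<s_1)\ \ge\ \frac{s_1-s_0}{16\gamma}\sqrt{\frac{\log(1/\alpha)}{\pi n}}\;\Pr(F\le s_0).$$

### 4.2 Stationary Points

**Theorem 4.2 (Lower Bound for Stationarity).** Let $W=[-1,1]$, $\mathcal Z=\{-1,0,1\}$ and $h(w;z)=-w^2/8+zw/2$. For every deterministic $\gamma$-stable $A$ with $0<\gamma\le1/64$, there is a distribution $\mathcal D$ such that
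$$\mathbb E\|\nabla M(A(S);P)\|^2\ge c\min\Big\{1,\frac1{\gamma\sqrt n}\Big\}.$$

Placing $W$ on a coordinate axis gives the same bound in every dimension.

### 4.3 Risk Minimization

**Theorem 4.3 (Lower Bound for Risk).** For every $d$, there is a problem in $\mathcal H_d$ with $1$-Lipschitz gradients for which the following holds. For every deterministic $\gamma$-stable $A$ with $0<\gamma\le1/64$, there is a distribution $\mathcal D$ such that
$$\mathbb E\big[R_P(A(S))-\min_WR_P\big]\ge c\min\Big\{1,\Big(\frac d{\gamma^2n}\Big)^{1/3}\Big\}.$$

**Remark.** The hard problem has $e^{\Theta(d)}$ basins, and only a fraction $\pi$ of the examples distinguishes them. Choosing a wrong basin costs about $\pi$. Choosing a right one forces crossings with probability about $\gamma^{-1}\sqrt{d/(\pi n)}$. Balancing the two gives the cube root.

## 5 Algorithms That Attain the Limits

### 5.1 Signs from the Order of the Examples

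Order $\mathcal Z$ through a Borel injection into $[0,1]$. For $i\le m:=\lfloor n/2\rfloor$, let $\sigma_i$ be $1$, $0$ or $-1$ according as $z_{2i}$ is greater than, equal to or less than $z_{2i-1}$. Call pair $i$ *active* if $\sigma_i\ne0$, and let $m'$ be the number of active pairs. We use three facts.

- Replacing one example changes at most one sign.
- The pairs are active independently with probability $\pi:=\Pr(z_1\ne z_2)$. If $\pi<1$, then $\mathcal D$ has an atom of mass at least $\sum_z\mathcal D(\{z\})^2=1-\pi$.
- Let $\mathcal G$ record each pair without its internal order, together with the unpaired example if there is one. Then $\mathcal G$ determines $R_S$ and the active set. Given $\mathcal G$, the active signs are independent and uniform.

Write $\nu_z$ for the fraction of $S$ equal to $z$.

### 5.2 Moreau Envelope with a Data-Driven Stop

Fix a measurable choice $w^\circ(z)\in\arg\min_Wh(\cdot;z)$.

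> **Algorithm 1.**
> 1. Set $T=\lfloor\frac14\log_2n\rfloor$ and $u^0=\sum_z(2\nu_z-1)_+\,w^\circ(z)$.
> 2. For $t=0,\dots,T-1$, set $u^{t+1}=w(u^t;S)$. Extend $u^t$ to real $t\in[0,T]$ by linear interpolation.
> 3. Return $u^{t(S)}$, where $t(S)=\operatorname{dist}\big(\frac\gamma4\sum_i\sigma_i,\ 2T\mathbb Z\big)$.

Step 2 is ME-$\mathcal A$ with an exact inner solver and outer step size $1/p$. The initial point is $0$ unless one example fills more than half of the dataset.

**Theorem 5.1 (Upper Bound for Stationarity).** For every problem in $\mathcal H_d$ and every $\gamma\in(0,1]$, there is a deterministic $\gamma$-stable $A$ such that, for all $\mathcal D$,
$$\mathbb E\|\nabla M(A(S);P)\|^2\le C\Big(\min\Big\{1,\frac1{\gamma\sqrt n}\Big\}+\frac1{\log n}\Big).$$

### 5.3 Perturbed Risk Minimization

For global minimization, we perturb the empirical risk with the signs and select a winner on a net. Near a tie, the output retreats to a coarser net. The next lemma shows that near-ties are rare, whatever the unperturbed scores are.

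**Lemma 5.2 (Near-Ties).** Let $\sigma$ be a vector of independent uniform signs. Let $Q_v=b_v+\langle a_v,\sigma\rangle$ be finitely many scores with $\|a_v\|_\infty\le1/2$. Partition the indices into cells, and suppose that $\|a_v-a_{v'}\|\ge s>0$ for indices in different cells. Let $\Gamma$ be the difference between the two largest cell maxima, with $\Gamma=\infty$ if there is only one cell. Then, for $r\ge1$,
$$\Pr(\Gamma\le r)\le\frac{64\,r\,\omega}{s^2},\qquad\text{where }\omega=\mathbb E\max_v\langle a_v,\sigma\rangle.$$

Put $\varepsilon=(d/(\gamma^2n))^{1/3}$, $K=\lceil\log_{10}(1/\varepsilon)\rceil$ and $r=18/\gamma$. Assume that $\varepsilon$ is below a small absolute constant. The following objects are fixed before the data are seen.

- **Tree.** Let $N_0=\{0\}$. For $1\le k\le K$, let $N_k\subset W$ be a $10^{-k}$-net with at most $e^{4kd}$ points. Give each point of $N_k$ a nearest parent in $N_{k-1}$. A *leaf* $v\in N_K$ has ancestors $v_0=0,v_1,\dots,v_K=v$.
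- **Codes.** Assign to each $x\in N_k$ a word $a_{k,x}\in\{\pm1\}^m$, so that words of the same level differ in at least $m/4$ positions. Put $a_v=\sum_{k=1}^K3^{-k}a_{k,v_k}$.
- **Default leaves.** Let $v^\circ(z)$ be the first leaf that minimizes $h(\cdot;z)$ over $N_K$.

> **Algorithm 2.**
> 1. Give each leaf the score
> $$Q_v=-nR_S(v)+\langle a_v,\sigma\rangle+n\min\Big\{7\varepsilon,\sum_{z:\,v^\circ(z)=v}(\nu_z-\tfrac12)_+\Big\}.$$
> 2. Let $\hat v$ maximize $Q_v$. Set $\Gamma_k=Q_{\hat v}-\max\{Q_v:v_k\ne\hat v_k\}$, with $\max\emptyset=-\infty$.
> 3. Return $\sum_{k=1}^K\min\{1,\Gamma_k/r\}\,(\hat v_k-\hat v_{k-1})$.

The last term of the score is a bonus. It prevents ties when $\mathcal D$ is too close to a point mass to supply enough signs.

**Theorem 5.3 (Upper Bound for Risk).** For every problem in $\mathcal H_d$ and every $\gamma\in(0,1]$, there is a deterministic $\gamma$-stable $A$ such that, for all $\mathcal D$,
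$$\mathbb E\big[R_P(A(S))-\min_WR_P\big]\le C\min\Big\{1,\Big(\frac d{\gamma^2n}\Big)^{1/3}\Big\}.$$
This holds even without weak convexity.

The four theorems together give the main result.

**Corollary 5.4 (Optimal Trade-offs).** For $0<\gamma\le1/64$ and every $d$,
$$\mathcal E_{risk}=\Theta\Big(\min\Big\{1,\Big(\frac d{\gamma^2n}\Big)^{1/3}\Big\}\Big).$$
If also $\gamma\sqrt n\le\log n$, then $\mathcal E_{grad}=\Theta(\min\{1,1/(\gamma\sqrt n)\})$. Along any sequences $d_n$ and $\gamma_n\le1/64$, we have $\mathcal E_{grad}\to0$ if and only if $\gamma_n\sqrt n\to\infty$.

## 6 Comparison with Existing Algorithms

**ME-$\mathcal A$, Proximal Points and Weight Averaging.** With deterministic inner updates, all of these methods fall under Theorem 4.2. No choice of step sizes, averaging weights or stopping rule gives both $\mathcal O(n^{-1/2})$ stability and a vanishing stationarity guarantee. For a stability bound of $\mathcal O(T^q/n)$, this covers the whole range $T^q=\mathcal O(\sqrt n)$.

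**Regularized Risk Minimization.** For convex losses, a quadratic penalty of order $1/(\gamma n)$ gives $\gamma$-stability and optimization error $\mathcal O(1/(\gamma n))$. Their sum can be made $\mathcal O(n^{-1/2})$. For weakly-convex losses, Corollary 5.4 gives
$$\inf_{\gamma>0}\,(\gamma+\mathcal E_{risk})=\Theta\big(\min\{1,(d/n)^{1/5}\}\big).$$

**Randomized Algorithms.** Here stability is measured in expectation over the algorithm's coins. The exponential mechanism (McSherry and Talwar, 2007) on a $1/n$-net, with privacy parameter of order $\gamma$, has optimization error $\tilde{\mathcal O}(d/(\gamma n))$. SGD with $\lfloor\gamma n/2\rfloor$ steps reads a given example with probability at most $\gamma/2$, so it is $\gamma$-stable. Its random iterate has expected squared envelope gradient $\mathcal O(1/\sqrt{\gamma n})$ (Davis and Drusvyatskiy, 2019). At $\gamma=n^{-1/2}$ and fixed $d$, both errors vanish polynomially, while their deterministic counterparts stay constant.

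## 7 Conclusion

We determined the cost of deterministic uniform stability for weakly-convex risk minimization in all three parameters $n,\gamma,d$, and located the threshold for stationarity at $n^{-1/2}$.

Some limitations remain. For $\gamma\sqrt n\gg\log n$, we know only that $\mathcal E_{grad}$ lies between $c/(\gamma\sqrt n)$ and $C\min\{1/\log n,(d/(\gamma^2n))^{1/3}\}$. Algorithm 2 takes time exponential in $d$. Both algorithms use the order of the examples, and we do not know whether permutation-invariant algorithms can match them.

## A Proof of Theorems

### A.1 Proof of Lemma 3.2

Suppose that two $1$-strongly convex functions on $W$ have a $\lambda$-Lipschitz difference. Adding their quadratic growth inequalities shows that their minimizers are within distance $\lambda$. This gives (a) with $\lambda=2\|u-u'\|$ and (b) with $\lambda=2/n$.

For (c), let $\Phi_P(w)=R_P(w)+\|w-u\|^2$. By (b), the algorithm $S\mapsto w(u;S)$ is $2/n$-stable, so its expected generalization gap is at most $2/n$. Hence
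$$\mathbb E\,\Phi_{\mathcal D}(w(u;S))\le\mathbb E\min\Phi_S+2/n\le\min\Phi_{\mathcal D}+2/n.$$
Quadratic growth of $\Phi_{\mathcal D}$ finishes the proof. ∎

### A.2 Proof of Lemma 4.1

**Step 1: A functional inequality.** Let $I(t)=t\sqrt{\log(e/t)}$ on $[0,1]$, with $I(0)=0$. Let $\operatorname{Var}_i$ denote the variance over the $i$-th example alone. We claim that every $f:\mathcal Z^n\to[0,1]$ satisfies
$$I(\mathbb Ef)\le\mathbb E\Big(I(f)^2+\tfrac32\sum_i\operatorname{Var}_if\Big)^{1/2}.\tag{A.1}$$

With $\ell=\log(e/t)\ge1$, we have $I''(t)=-\frac1{2t\ell^{1/2}}-\frac1{4t\ell^{3/2}}$. Thus $I$ is concave and $|I''|\le3/(4I)$.

Let $n=1$ and $a=\mathbb Ef$. We may assume $a>0$. Concavity gives $I(a+s(t-a))\ge(1-s)I(a)$ for $s\in[0,1]$. Taylor's formula with integral remainder then gives
$$I(t)\ge I(a)+I'(a)(t-a)-\frac{3(t-a)^2}{4I(a)}.$$
It follows that
$$I(a)^2-(\mathbb EI(f))^2\le2I(a)\big(I(a)-\mathbb EI(f)\big)\le\tfrac32\operatorname{Var}f.$$
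This proves (A.1) for $n=1$, because
$$\big((\mathbb EU)^2+(\mathbb EV)^2\big)^{1/2}\le\mathbb E(U^2+V^2)^{1/2}.\tag{A.2}$$

For the induction step, let $\mathbb E'$ average over the first $n-1$ examples, and apply the case $n=1$ to $g=\mathbb E'f$. Bound $I(g)$ by the induction hypothesis, and use $\sqrt{\operatorname{Var}g}\le\mathbb E'\sqrt{\operatorname{Var}_nf}$. Inequality (A.2) for $\mathbb E'$ gives (A.1).

**Step 2: Level sets.** We may assume $\Pr(F\le s_0)>0$. Take $s\in(s_0+\gamma,s_1-\gamma)$, $f=\mathbf 1\{F\le s\}$ and $a=\mathbb Ef$. Then $\Pr(F\le s_0)\le a\le\alpha$.

Comparing $f$ with its value when $z_i$ is the heavy atom gives $\operatorname{Var}_if\le\pi$. Moreover, $\operatorname{Var}_if=0$ unless $|F-s|\le\gamma$. Since $I(f)=f$, inequality (A.1) yields
$$a\sqrt{1+\log(1/a)}\le a+\sqrt{3\pi n/2}\;\Pr(|F-s|\le\gamma).$$
For $x\ge\log2$, we have $\sqrt{1+x}-1\ge\sqrt x/3$. Therefore
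$$\Pr(|F-s|\le\gamma)\ge\frac14\sqrt{\frac{\log(1/\alpha)}{\pi n}}\Pr(F\le s_0).$$
Integrate over $s$. The range has length at least $(s_1-s_0)/2$, and the left side integrates to at most $2\gamma\Pr(s_0<F<s_1)$. ∎

### A.3 Proof of Theorem 4.2

Since $h(w;1)-h(w;-1)=w$, the output changes by at most $2\gamma$ between neighbors. By the symmetry $(w,z)\mapsto(-w,-z)$, we may assume $A(0,\dots,0)\ge0$.

Let $\mathcal D_\theta$ be the Bernoulli distribution on $\{0,1\}$ with mean $\theta$. If $P$ has mean $\mu\in[0,1]$, then $w(u;P)$ is the projection of $(8u-2\mu)/7$ onto $[-1,1]$. Hence, when $u\le0$ or $\mu=1$,
$$\nabla M(u;P)=2\min\{(2\mu-u)/7,\ u+1\}.\tag{A.3}$$

If $A(1,\dots,1)\ge-1/2$, then (A.3) is at least $2/7$ under $\mathcal D_1$, and we are done. Otherwise, $\Pr_\theta(A(S)<-1/2)$ moves continuously from $0$ to $1$ as $\theta$ does. Fix $\theta$ at which it equals $1/2$.

Let $\tau=\Pr(-3/4<A(S)<-1/2)$. Either $\tau\ge1/4$ or $\Pr(A(S)\le-3/4)\ge1/4$. In the second case, Lemma 4.1 with $\pi=1$ and sensitivity $2\gamma$ gives $\tau\ge c/(\gamma\sqrt n)$. On this interval, (A.3) is at least $1/7$ for every $\mu\in[0,1]$. The expected squared gradient is therefore at least $\tau/49$. ∎

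### A.4 Proof of Theorem 4.3

**Step 1: The loss.** Let $W$ be the unit ball, and let $x_1,\dots,x_N$ be a maximal $1/4$-separated subset of it. A volume comparison gives $N\ge4^d$. Define
$$\psi_j(w)=(1-64\|w-x_j\|^2)_+^2.$$
This function is positive on the *well* $\{\|w-x_j\|<1/8\}$, and the wells are disjoint. Call $\{\|w-x_j\|\le1/16\}$ the *core* of well $j$. Outside the core, $\psi_j\le9/16$.

The gradient of $\psi_j$ has norm at most $32$ and is $512$-Lipschitz. With $\kappa=2^{-10}$, the losses
$$h(w;z)=-\kappa\sum_j(1+z^{(j)})\psi_j(w),\qquad z\in\{0,1\}^N,$$
are thus $1$-Lipschitz with $1$-Lipschitz gradients. We also add to $\mathcal Z$ one example with loss $\langle y,w\rangle$ for each unit vector $y$. Stability then implies $\|A(S)-A(S')\|\le\gamma$ for neighbors.

**Step 2: The distribution.** Put $\pi=\min\{1,(d/(\gamma^2n))^{1/3}\}$. For $\theta\in[0,1]^N$, let $\mathcal D_\theta$ return $z=0$ with probability $1-\pi$. Otherwise it draws independent coordinates $z^{(j)}\sim\mathrm{Bernoulli}(\theta_j)$.

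Let $q_j(\theta)$ be the probability that $A(S)$ lies in well $j$. These functions are polynomials in $\theta$, and $\sum_jq_j\le1$. By Brouwer's theorem, the map
$$\theta\mapsto\big(\operatorname{proj}_{[0,1]}(\theta_j+2/N-q_j(\theta))\big)_{j\le N}$$
has a fixed point. We use this $\theta$ from now on.

Call well $j$ *light* if $q_j\le2/N$. Every other well has $\theta_j=0$. Some $j^*$ has $q_{j^*}\le1/N$, and hence $\theta_{j^*}=1$.

Let $\pi_P$ be the mean of $z^{(j^*)}$ under $P$. Almost surely $z^{(j)}\le z^{(j^*)}$ for all $j$, so $\min R_P=-\kappa(1+\pi_P)$. Consequently, the excess risk is

- at least $\kappa\pi_P$ outside the light wells, and
- at least $7\kappa/16$ inside a well but outside its core.

We have $\pi_{\mathcal D}=\pi$. If $\pi=1$, then $\pi_S=1$. If $\pi<1$, then $\pi n=(dn^2/\gamma^2)^{1/3}\ge16$, and Chebyshev's inequality gives $\Pr(\pi_S<\pi/2)\le1/4$.

**Step 3: The two cases.** Let $\beta_j$ be the probability that $A(S)$ lies in core $j$.

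Suppose that $\sum_{j\text{ light}}\beta_j\le1/2$. With probability at least $1/4$, the output misses every light core and $\pi_P\ge\pi/2$. The expected excess risk is then at least $c\pi$.

Otherwise, apply Lemma 4.1 to $F=\|A(S)-x_j\|$ for each light $j$, with $s_0=1/16$, $s_1=1/8$ and $\alpha=2/N\le2^{-d}$. Summing gives
$$\sum_{j\text{ light}}(q_j-\beta_j)\ge\frac1{512\gamma}\sqrt{\frac{d\log2}{\pi n}}\ge c\pi.$$
The left side is the probability of an event on which the excess risk is at least $7\kappa/16$. ∎

### A.5 Proof of Theorem 5.1

By (3.1) and the Lipschitz property, $\|u-w(u;P)\|\le1$ on $W$. The constant output $0$ therefore suffices if $n<12^4$ or $\gamma<2/\sqrt n$. Otherwise, replace $\gamma$ by $1/\lceil1/\gamma\rceil$, which loses at most a factor of two. Now $1/\gamma$ is an integer and $\gamma\ge n^{-1/2}$. Run Algorithm 1.

**Step 1: Stability.** Let $\delta_t$ be the distance between the $t$-th iterates on neighboring datasets. We have $\delta_0\le4/n$, and Lemma 3.2 gives $\delta_{t+1}\le2\delta_t+2/n$. Thus, for all $t\in[0,T]$,
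$$\delta_t\le6\cdot2^T/n\le6n^{-3/4}\le\gamma/2.\tag{A.4}$$
Each step has length at most $1$, and $|t(S)-t(S')|\le\gamma/2$. The outputs are therefore within distance $\gamma$.

**Step 2: Descent.** Let $z^\circ$ be a most frequent example in $S$, and put $\nu=\nu_{z^\circ}$. Then
$$\|u^0-w^\circ(z^\circ)\|\le2(1-\nu),\qquad R_S(w^\circ(z^\circ))-\min R_S\le2(1-\nu).$$
Put $\eta_j=\|u^{j+1}-u^j\|$. Summing (3.1) gives
$$\sum_{j<T}\eta_j^2\le4(1-\nu).\tag{A.5}$$
For $u$ on the segment $[u^j,u^{j+1}]$, Lemma 3.2(a) gives
$$\|u-w(u;S)\|\le\|u-u^{j+1}\|+2\|u-u^j\|\le2\eta_j.$$
Hence $\|\nabla M(A(S);S)\|\le4\eta_J$, where $J=\min\{\lfloor t(S)\rfloor,T-1\}$.

**Step 3: The stopping time.** Condition on $\mathcal G$, which fixes the trajectory. The variable $Y=(m'+\sum_i\sigma_i)/2$ is $\mathrm{Binomial}(m',1/2)$. Its mass function is unimodal with maximum at most $(m'+1)^{-1/2}$, so the absolute values of its increments sum to at most $2(m'+1)^{-1/2}$. The probabilities of any two residue classes modulo $4T/\gamma$ differ by at most this amount.

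The event $t(S)\in[j,j+1]$ confines $Y$ to at most $6/\gamma$ such classes. Therefore
$$\Pr(J=j\mid\mathcal G)\le\frac3{2T}+\frac{12}{\gamma\sqrt{m'+1}}.$$
Together with (A.5), this gives
$$\mathbb E\eta_J^2\le\frac6T+\frac{48}\gamma\,\mathbb E\frac{1-\nu}{\sqrt{m'+1}}.$$

Recall that $\pi=\Pr(z_1\ne z_2)$. If $\pi=0$, the last expectation vanishes. Otherwise, Section 5.1 gives $\mathbb E(1-\nu)^2\le\mathbb E(1-\nu)\le\pi$. Since $m'\sim\mathrm{Binomial}(m,\pi)$, we also have $\mathbb E(m'+1)^{-1}\le1/((m+1)\pi)\le2/(n\pi)$. By Cauchy–Schwarz, the last expectation is at most $\sqrt{2/n}$. This proves the empirical bound.

**Step 4: The population envelope.** The function $e(u)=\|w(u;S)-w(u;\mathcal D)\|$ is $4$-Lipschitz. With the deterministic points $\bar u^j=\mathbb Eu^j\in W$,
$$e(A(S))\le4\eta_J+\max_{j<T}\big(4\|u^j-\bar u^j\|+e(\bar u^j)\big).$$
The Efron–Stein inequality and (A.4) give $\mathbb E\|u^j-\bar u^j\|^2\le18/\sqrt n$. Lemma 3.2(c) gives $\mathbb Ee(\bar u^j)^2\le4/n$. Hence
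$$\mathbb Ee(A(S))^2\le C\big(\mathbb E\eta_J^2+T/\sqrt n\big).$$
Finally, $T/\sqrt n\le C/\log n$ and $\|\nabla M(u;\mathcal D)\|\le\|\nabla M(u;S)\|+2e(u)$. ∎

### A.6 Proof of Lemma 5.2

Assume that there are at least two cells. Khintchine's inequality, applied to two indices in different cells, gives $\omega\ge s/4$. The claim is therefore trivial unless $\rho:=64r^2/s^2\le1$.

Obtain $\sigma'$ by resampling each sign independently with probability $\rho$, and put $\xi=\sigma'-(1-\rho)\sigma$. Given $\sigma$, the coordinates of $\xi$ are independent, centered, bounded by $2$, and have variance at least $\rho$.

Let $f(\sigma)=\max_vQ_v$. Let $v$ attain this maximum, and let $v'$ be the best index outside the cell of $v$. Put $Y=\langle a_{v'}-a_v,\xi\rangle$. Evaluating only these two scores at $\sigma'$ gives
$$f(\sigma')\ge f(\sigma)-\rho\max_x\langle a_x,\sigma\rangle+\langle a_v,\xi\rangle+(Y-\Gamma)_+.$$
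The vectors $\sigma$ and $\sigma'$ have the same law. Taking expectations yields
$$\mathbb E(Y-\Gamma)_+\le\rho\omega.\tag{A.6}$$

Now condition on $\sigma$. Then $Y$ is a sum of independent centered terms bounded by $2$, and its variance $V$ is at least $\rho s^2=64r^2$. Thus $\mathbb EY^4\le3V^2+4V\le4V^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt V/2$, so $\mathbb EY_+\ge2r$.

Whenever $\Gamma\le r$, the conditional mean of $(Y-\Gamma)_+$ is therefore at least $r$. By (A.6), $r\Pr(\Gamma\le r)\le\rho\omega$. ∎

### A.7 Proof of Theorem 5.3

If $\varepsilon$ exceeds a small absolute constant $\varepsilon_0$, output $0$. Otherwise run Algorithm 2. We repeatedly use
$$\varepsilon n=\frac d{\gamma^2\varepsilon^2}.\tag{A.7}$$
For small $\varepsilon_0$, this quantity exceeds $r$ and any prescribed constant multiple of $Kd$.

The nets exist by a volume comparison. The codes exist because two random words differ in fewer than $m/4$ positions with probability at most $e^{-m/8}$, and each level has at most $e^{8Kd}$ pairs.

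**Step 1: Feasibility and stability.** The gaps $\Gamma_k$ are non-increasing in $k$. The output is thus a convex combination of $\hat v_0,\dots,\hat v_K$ and lies in $W$.

We have $\|a_v\|_\infty\le1/2$. Replacing one example changes the three terms of $Q_v$ by at most $2$, $1$ and $1$. For $x\in N_k$, define
$$g_{k,x}=\min\Big\{1,\ \frac1r\Big(\max_{v_k=x}Q_v-\max_{v_k\ne x}Q_v\Big)_+\Big\}.$$
Each $g_{k,x}$ changes by at most $8/r$ between neighbors. On any dataset, at most one of them is nonzero at each level, and
$$A(S)=\sum_{k=1}^K\sum_{x\in N_k}g_{k,x}\,(x-\operatorname{parent}(x)).$$
It follows that
$$\|A(S)-A(S')\|\le\frac{16}r\sum_{k\ge1}10^{1-k}\le\frac{18}r=\gamma.$$

**Step 2: The winner is accurate.** The sub-Gaussian maximal inequality, applied at each level, gives
$$\omega:=\mathbb E\big[\max_v\langle a_v,\sigma\rangle\mid\mathcal G\big]\le\sum_{k\ge1}3^{-k}\sqrt{8kdm'}\le C\sqrt{dm'}.\tag{A.8}$$
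The same bound holds for $-\sigma$. Compare $\hat v$ with a leaf within $10^{-K}\le\varepsilon$ of an empirical minimizer. The bonus is at most $7\varepsilon n$, so
$$\mathbb E[R_S(\hat v)-\min R_S]\le8\varepsilon+C\sqrt{d/n}\le C\varepsilon.\tag{A.9}$$

**Step 3: Near-ties are rare.** We show that
$$\Pr(\Gamma_k<r)\le C9^k\varepsilon\qquad(1\le k\le K).\tag{A.10}$$
There are two cases, depending on $\pi=\Pr(z_1\ne z_2)$.

*Case $\pi<\varepsilon$.* Some atom $z^\circ$ has mass at least $1-\varepsilon$. With probability at least $1-e^{-\varepsilon n/3}\ge1-\varepsilon$, at most $2\varepsilon n$ examples differ from $z^\circ$.

On this event, $m'\le2\varepsilon n$. The leaf $v^\circ(z^\circ)$ receives the full bonus $7\varepsilon n$, and no other leaf receives any. Its score exceeds every other score by at least
$$7\varepsilon n-4\varepsilon n-2\varepsilon n=\varepsilon n\ge r,$$
where the subtracted terms account for the losses and the signs. Thus every $\Gamma_k$ is at least $r$.

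*Case $\pi\ge\varepsilon$.* Consider the event that $m'\le2\pi m$ and that any two words of the same level differ in at least $\pi m/8$ active positions. It is determined by $\mathcal G$. By Chernoff bounds and (A.7), it fails with probability at most
$$e^{-\pi m/3}+Ke^{8Kd-\pi m/32}\le\varepsilon.$$

Condition on a value of $\mathcal G$ in this event. Suppose that $v_k\ne v'_k$, and let $j\le k$ be the first level at which the ancestors differ. At every position where their level-$j$ words differ, $a_v$ and $a_{v'}$ differ by at least
$$2\cdot3^{-j}-2\sum_{i>j}3^{-i}\ge3^{-j}\ge3^{-k}.$$

Apply Lemma 5.2 to the active signs, with cells given by the level-$k$ ancestor and $s^2=9^{-k}\pi m/8$. The remaining terms of the scores are fixed by $\mathcal G$. Using (A.8),
$$\Pr(\Gamma_k\le r\mid\mathcal G)\le C9^k\sqrt{\frac d{\gamma^2\pi n}}=C9^k\sqrt{\frac{\varepsilon^3}\pi}\le C9^k\varepsilon.$$
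This proves (A.10).

**Step 4: Conclusion.** By (A.10),
$$\mathbb E\|A(S)-\hat v\|\le\sum_{k=1}^K10^{1-k}\Pr(\Gamma_k<r)\le C\varepsilon\sum_{k\ge1}(9/10)^k\le C\varepsilon.$$
Together with (A.9) and the Lipschitz property, this proves the empirical bound.

For $1$-Lipschitz losses that vanish at $0$, symmetrization and Dudley's entropy bound give $\mathbb E\sup_W|R_S-R_{\mathcal D}|\le C\sqrt{d/n}\le C\varepsilon$. The population bound follows. ∎
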